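# When Do Locally Inherited Densities Form a Single Statistical Manifold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based stochastic optimization on a Riemannian manifold fixes a parametric family of densities on a tangent space, moves it by parallel transport, and pushes it to the manifold by the exponential map. Fong and Tiño pointed out that the families inherited at different search centres are different statistical manifolds, whereas in $\mathbb R^n$ they are one. We determine the manifolds on which some choice of family removes this defect.

A finitely parametrized family that is sensitive to all directions and independent of the centre exists if and only if the manifold is locally symmetric. The obstruction is the Lie algebra generated by changes of normal coordinates. On an irreducible non-symmetric manifold, this algebra is dense in the volume-preserving formal vector fields if the manifold is harmonic, and in all formal vector fields otherwise. In the latter case, recentring turns any density into any other, to any finite order.

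We also show that the transported copies of some density lie in a finite-dimensional exponential family if and only if the manifold is locally a product of a symmetric space and harmonic manifolds. For a Gaussian this happens only on flat manifolds.

## 1. Introduction

In this paper we study the search distributions

$$
(\exp_x\circ\,u)_*\big(p_\theta(v)\,dv\big)
$$

on a Riemannian manifold $M$. Here $\{p_\theta\}$ is a fixed family on a ball in $\mathbb R^n$, and $u$ is an orthonormal frame that follows the search centre $x$ by parallel transport. These are the *locally inherited densities* of Fong and Tiño [FT]. They are the sampling distributions of Riemannian CMA-ES [CFFS] and of the RSDFO algorithms of [FT].

In $\mathbb R^n$, a Gaussian written about one centre is still a Gaussian when written about another. An entire run therefore takes place in one statistical manifold, which is moreover an exponential family. Information-geometric analyses such as [OAAH] work inside such a fixed model. Fong and Tiño identify its loss as a basic shortcoming of RSDFO [FT, §3.2 and §6], and respond by passing to mixtures. This leaves a question:

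> *Is the loss caused by a poor choice of $\{p_\theta\}$, or by the geometry? On which manifolds can the inherited families be a single statistical manifold, or at least lie in a single exponential family?*

Two lines of earlier work come close.

1. **Invariant exponential families.** Dynkin [Dy] and Ferguson [Fe] determined the location families on the line that are exponential. Invariant exponential families on homogeneous spaces are studied in [BBJJ, CW, TY]. These works start from a transitive group, so they do not say whether one is needed.
2. **Wrapped distributions.** Densities built from the exponential map are studied in [Pe] and, on symmetric and homogeneous spaces, in [CLLD, GPTLA]. These works treat particular families and do not give obstructions valid for every family.

Related rigidity questions for distance kernels concern positive definiteness [FLH] and rank [Ba]. The changes of normal coordinates used below correspond to the left translations of Kikkawa's geodesic loops [Ki]. We know of no earlier determination of the Lie algebra they generate for a Levi-Civita connection.

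Our results are as follows. The first three assume no completeness, homogeneity or analyticity.

1. Changes of normal coordinates generate a finite-dimensional Lie algebra exactly on locally symmetric spaces. On every other irreducible manifold they generate, to any finite order, all vector fields or all volume-preserving ones (Theorem 4.2).
2. A centre-independent family that is sensitive to all directions exists exactly on locally symmetric spaces (Theorem 5.2). Existence is essentially the construction of [CW, TY]. The converse is the new part.
3. A common exponential family exists exactly on local products of symmetric and harmonic spaces, and for Gaussians exactly on flat spaces (Theorem 6.3).
4. If arbitrary local diffeomorphisms may replace the exponential map, as in [FT], then a closed simply connected manifold carries a family as in item 2 exactly when it is a homogeneous space (Theorem 5.4).

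Section 2 collects the geometry we need, and Section 3 formulates the problem. Section 4 determines the Lie algebra. Sections 5 and 6 answer the two parts of the question. Section 7 treats the sphere, Grassmannians, Jacob's ladder and Damek–Ricci spaces. Two lemmas are proved in the appendices.

## 2. Preliminaries from Riemannian Geometry

In this section we fix notation; see [KN] for background. Let $M$ be a connected smooth Riemannian manifold of dimension $n\ge2$. Our conditions are local, so we pass to the universal cover and assume that $M$ is simply connected.

### 2.1. Parallel frames and normal coordinates

Fix an orthonormal frame at one point. Let $\pi:P\to M$ be the **holonomy bundle**, consisting of all frames $u:\mathbb R^n\to T_{\pi(u)}M$ obtained from it by parallel transport. Its structure group is the connected holonomy group $H\subset SO(n)$, with Lie algebra $\mathfrak h$. We call $M$ **irreducible** if $H$ acts irreducibly on $\mathbb R^n$.

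Write $R_u$ for the curvature tensor in the frame $u$, with sectional curvatures $\langle R_u(a,b)b,a\rangle$. Then $R_u(a,b)\in\mathfrak h$, and $M$ is locally symmetric if and only if $R_u$ is independent of $u\in P$.

The normal chart of $u$ is

$$
e_u(v)=\exp_{\pi(u)}(uv).
$$

We always restrict it to a ball, of radius continuous in $u$, on which it is a diffeomorphism.

### 2.2. The volume density

Define $\Theta_u$ by $e_u^*\mathrm{vol}=\Theta_u(v)\,dv$. We use the standard expansions [Gr]

$$
\log\Theta_u(v)=-\tfrac16\mathrm{Ric}(uv,uv)+O(|v|^3), \tag{1}
$$

$$
\log\Theta_u(v)=-\tfrac1{180}\operatorname{tr}\big[(R_u(\cdot,v)v)^2\big]+O(|v|^5)\qquad\text{if }\mathrm{Ric}\equiv0. \tag{2}
$$

The manifold is **harmonic** if the germ of $\Theta_u$ at $0$ is a function of $|v|$ alone, the same for all $u$ [Be, Ch. 6]. We say that $M$ has **parallel volume density** if the Taylor series of $\Theta_u$ at $0$ is independent of $u\in P$.

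**Lemma 2.1.** *$M$ has parallel volume density if and only if it is locally a product of a symmetric space and harmonic manifolds, where factors may be absent. In that case:*

- *the metric is real analytic;*
- *every $\Theta_u$ agrees with one analytic function $\Theta$, on a ball whose radius is locally uniform in $u$;*
- *if $M$ is irreducible, it is locally symmetric or harmonic.*

*Proof.* See Appendix A. ∎

## 3. Locally Inherited Densities and Recentring

In this section we make the question precise and derive its infinitesimal form.

### 3.1. Two meanings of a single model

A **family** is a set $S=\{p_\theta\,dv:\theta\in\Xi\}$ of probability densities on a ball $B\subset\mathbb R^n$ about $0$. Here $\Xi$ is a finite-dimensional manifold, possibly a point, and $p$ is smooth and positive on $\Xi\times B$. Put $\ell_\theta=\log p_\theta$. The inherited measure $(e_u)_*(p_\theta\,dv)$ has log-density $L_{u,\theta}$ with respect to $\mathrm{vol}$, where

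$$
L_{u,\theta}\circ e_u=\ell_\theta-\log\Theta_u. \tag{3}
$$

Supports move with the centre, even for truncated Gaussians in $\mathbb R^n$. We therefore compare inherited measures only after conditioning on a small common neighbourhood.

**Definition 3.1.** The family $S$ is **coherent** if the following holds for each $(u_0,\theta_0)\in P\times\Xi$. There are neighbourhoods $O$ of $u_0$, $N$ of $\theta_0$ and $U$ of $\pi(u_0)$, and a smooth map $\Psi:O\times N\to\Xi$ with $\Psi(u_0,\theta)=\theta$, such that

$$
(e_u)_*(p_{\Psi(u,\theta)}\,dv)\ \text{ is a constant multiple of }\ (e_{u_0})_*(p_\theta\,dv)\ \text{ on }U. \tag{4}
$$

The family is **separating** if the subspace

$$
E_S=\operatorname{span}\{\nabla\ell_\theta(0)-\nabla\ell_{\theta'}(0):\theta,\theta'\in\Xi\}
$$

is all of $\mathbb R^n$.

Coherence says that a change of centre only reparametrizes the model. Separation says that the model can shift probability in every direction. In $\mathbb R^n$, the Gaussians with free mean have both properties, as do the location families of multivariate Student laws.

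**Definition 3.2.** A single smooth positive density $p$ on $B$, with inherited log-densities $L_u$, is of **exponential type** if the following holds for each $u_0\in P$. There are neighbourhoods $O$ of $u_0$ and $U$ of $\pi(u_0)$ such that the functions $L_u|_U$, $u\in O$, span a finite-dimensional space.

Equivalently, the transported copies of $p$, conditioned on $U$, lie in one finite-dimensional exponential family.

### 3.2. The recentring algebra

The **recentring maps** are the coordinate changes $\varphi_{u,u'}=e_u^{-1}\circ e_{u'}$ with $u,u'\in P$. For a curve $u_t$ in $P$ through $u$ with velocity $w$, set

$$
\xi_w=\frac{d}{dt}\Big|_{t=0}\varphi_{u,u_t}.
$$

Let $\mathfrak a$ be the Lie algebra of germs of vector fields at $0\in\mathbb R^n$ generated by all $\xi_w$, $w\in TP$. The **recentring algebra** $\mathfrak g$ is the Lie algebra of their Taylor series.

**Lemma 3.3.** *If $w$ is the vertical vector given by $A\in\mathfrak h$, then $\xi_w(v)=Av$. If $w$ is the horizontal lift of $ua$ at $u$, then $\xi_w$ equals*

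$$
\xi_{u,a}(v)=a-\tfrac13R_u(a,v)v+O(|v|^3). \tag{5}
$$

*Proof.* The first claim follows from $e_{uh}(v)=e_u(hv)$.

For the second, $\xi_{u,a}(v)=(de_u)_v^{-1}J(1)$, where $J$ is the Jacobi field along $s\mapsto e_u(sv)$ with $J(0)=ua$ and $J'(0)=0$. In the parallel frame, the Jacobi equation gives

$$
J(1)=a-\tfrac12R_u(a,v)v+O(|v|^3),\qquad (de_u)_vb=b-\tfrac16R_u(b,v)v+O(|v|^3).
$$

Combining the two gives (5). ∎

Let $V_\theta$ be the finite-dimensional space of functions of $v$ spanned by $1$ and the scores $\partial\ell_\theta/\partial\theta^i$.

**Lemma 3.4.** *If $S$ is coherent, then for all $\xi\in\mathfrak a$ and $\theta,\theta'\in\Xi$ we have, as germs at $0$,*

$$
\xi(\ell_\theta-\ell_{\theta'})\in V_\theta+V_{\theta'}. \tag{6}
$$

*Proof.* Put $D_\xi=\xi\ell+\operatorname{div}\xi$, a function of $(\theta,v)$. It suffices to show that, near each point $(\theta_0,0)$,

$$
D_\xi=b_\xi\ell+c_\xi \tag{7}
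$$

for a smooth vector field $b_\xi$ and a smooth function $c_\xi$ on $\Xi$. Subtracting (7) at $\theta$ and $\theta'$ then gives (6).

By (4), $\varphi_{u_0,u_t}^*(p_\theta\,dv)$ is a multiple of $p_{\Psi(u_t,\theta)}\,dv$. Differentiating at $t=0$ gives (7) for the generators.

Property (7) is linear in $\xi$. Derivatives in $v$ commute with derivatives in $\theta$, and $\operatorname{div}\xi$ is independent of $\theta$. So if $\xi$ and $\eta$ satisfy (7), then

$$
D_{[\xi,\eta]}=\xi D_\eta-\eta D_\xi=b_\eta D_\xi-b_\xi D_\eta=[b_\eta,b_\xi]\ell+b_\eta c_\xi-b_\xi c_\eta .
$$

Hence (7) holds on all of $\mathfrak a$. ∎

## 4. Structure of the Recentring Algebra

In this section we show that any variation of the curvature tensor makes $\mathfrak g$ infinite-dimensional. We then identify its closure on irreducible manifolds and pass from vector fields to maps.

### 4.1. A curvature difference generates an infinite-dimensional algebra

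**Lemma 4.1.** *Let $T\ne0$ be an algebraic curvature tensor on a Euclidean space $E$. Let $\mathfrak k$ be a Lie algebra of formal vector fields on $E$ which contains, for every $a\in E$, elements of the forms*

$$
a+O(|v|)\qquad\text{and}\qquad T(a,v)v+O(|v|^3).
$$

*Then $\dim\mathfrak k=\infty$.*

*Proof.* The lowest-order homogeneous parts of elements of $\mathfrak k$ span a Lie algebra of dimension at most $\dim\mathfrak k$. This algebra contains the constant fields and the fields $q_a(v)=T(a,v)v$.

Choose an orthonormal pair $a,b$ maximizing the absolute value of $\kappa=\langle T(a,b)b,a\rangle$. Then $\kappa\neq0$. Rotating $a$ or $b$ towards a vector orthogonal to both, and using criticality, gives

$$
T(a,b)b=\kappa a,\qquad T(b,a)a=\kappa b.
$$

Hence the fields $a,b,q_a,q_b$ are tangent to the plane $\{xa+yb\}$. Up to nonzero factors, their restrictions are

$$
\partial_x,\qquad\partial_y,\qquad Q_1=y^2\partial_x-xy\,\partial_y,\qquad Q_2=x^2\partial_y-xy\,\partial_x .
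$$

Restriction preserves brackets, so it suffices to show that these four fields generate an infinite-dimensional algebra.

We have $[\partial_x,Q_1]=-y\partial_y$ and $[y\partial_y,Q_1]=2y^2\partial_x$. The algebra therefore contains $y^2\partial_x$ and $xy\,\partial_y$, and by symmetry it contains $x^2\partial_y$. Finally,

$$
[x^k\partial_y,\;xy\,\partial_y]=x^{k+1}\partial_y ,
$$

so it contains $x^k\partial_y$ for every $k\ge2$. ∎

### 4.2. The trichotomy

We give formal vector fields the topology of convergence of jets. We use Cartan's classification over $\mathbb R$ in the following form [SS, Sh].

> Let $\mathfrak L$ be a closed, infinite-dimensional Lie algebra of formal vector fields on $\mathbb R^n$ whose values at $0$ fill $\mathbb R^n$. Suppose that its linear isotropy algebra, formed by the linear parts of the elements vanishing at $0$, is irreducible. Then one of the following holds.
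>
> (i) $\mathfrak L$ consists of all formal vector fields.
>
> (ii) For some formal volume form, $\mathfrak L$ consists of all fields of zero divergence, or of all fields of constant divergence.
>
> (iii) For some formal symplectic form $\omega$, every $\xi\in\mathfrak L$ satisfies $\mathcal L_\xi\omega\in\mathbb R\omega$.
>
> (iv) The linear isotropy algebra commutes with a complex structure on $\mathbb R^n$.

**Theorem 4.2.** *The algebra $\mathfrak g$ is finite-dimensional if and only if $M$ is locally symmetric. Suppose that $M$ is irreducible and not locally symmetric.*

1. *If $M$ is harmonic, the closure of $\mathfrak g$ consists of all formal vector fields preserving $\Theta\,dv$.*
2. *If $M$ is not harmonic, the closure of $\mathfrak g$ consists of all formal vector fields.*

*Proof.* If $M$ is locally symmetric, the metric has the same expression in every chart $e_u$. The $\xi_w$ are Killing fields of this expression, so $\dim\mathfrak g<\infty$.

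Otherwise, choose $u,u'\in P$ with $T=R_u-R_{u'}\neq0$. By (5), $\mathfrak g$ contains

$$
\eta_a=3(\xi_{u',a}-\xi_{u,a})=T(a,v)v+O(|v|^3).
$$

Lemma 4.1 gives $\dim\mathfrak g=\infty$.

Now assume also that $M$ is irreducible. The linear isotropy algebra of $\mathfrak g$ contains $\mathfrak h$, so Cartan's classification applies to $\overline{\mathfrak g}$. It also contains the linear part of $-[\xi_{u,a},\eta_a]$, which is the symmetric operator

$$
J_av=T(v,a)a .
$$

Note that $J_aa=0$.

**Cases (iii) and (iv) do not occur.** In each case we find an orthogonal complex structure $I$ that commutes with $\mathfrak h$ and satisfies $J_aI=\pm IJ_a$ for all $a$.

In case (iv), take the given complex structure $I$, which commutes with $\mathfrak h$ and with every $J_a$. Its symmetric part commutes with $\mathfrak h$, so it is scalar. That part is also traceless, so it vanishes. Thus $I$ is orthogonal.

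In case (iii), write the constant term of $\omega$ as $\omega_0=\langle I\cdot,\cdot\rangle$ with $I$ skew. Each $A\in\mathfrak h$ preserves $\omega_0$ up to a factor and is traceless, so it preserves $\omega_0$. Hence $I$ commutes with $\mathfrak h$. The symmetric operator $I^2$ is then scalar, and after rescaling $I^2=-1$.

Since $\eta_a$ vanishes to second order, evaluating $\mathcal L_{\eta_a}\omega=c\,\omega$ at $0$ gives $c=0$. The terms of degree one then give $\mathcal L_{q_a}\omega_0=0$, where $q_a(v)=T(a,v)v$. So $J_a=-[a,q_a]$ also preserves $\omega_0$ infinitesimally. As $J_a$ is symmetric, this means $J_aI=-IJ_a$.

In both cases $T(b,c)\in\mathfrak h$ commutes with $I$, so $T$ is a Kähler curvature tensor. Its holomorphic sectional curvatures vanish:

$$
\langle T(Ia,a)a,Ia\rangle=\langle J_aIa,Ia\rangle=\pm\langle IJ_aa,Ia\rangle=0.
$$

Such a tensor is zero [KN, Ch. IX, Prop. 7.1], contradicting the choice of $T$.

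**Case (ii) forces harmonicity.** Write the formal volume form as $e^{f}dv$, normalized by $f(0)=0$. Then $c(w)=\xi_wf+\operatorname{div}\xi_w$ is constant in $v$.

Differentiating the identity $\varphi_{u,u_t}^*(\Theta_u\,dv)=\Theta_{u_t}dv$ gives

$$
w\cdot\log\Theta_u=\xi_w\log\Theta_u+\operatorname{div}\xi_w, \tag{8}
$$

where $w$ acts on the variable $u$. Hence the formal series $F_u=\log\Theta_u-f$ satisfies

$$
w\cdot F_u=\xi_wF_u+c(w). \tag{9}
$$

We show by induction that every homogeneous part $F_u^{(k)}$ vanishes for all $u$. The constant part is zero. Taking $w$ vertical shows that the linear part of $f$ is $\mathfrak h$-invariant, hence zero. By (1), $F_u^{(1)}=0$.

Suppose that the parts of degree at most $k$ vanish for all $u$, where $k\geq1$. For horizontal $w$, the degree-$k$ part of (9) reads $0=\partial_aF_u^{(k+1)}$. As $a$ is arbitrary, $F_u^{(k+1)}=0$.

Thus every $\Theta_u$ has Taylor series $e^f$. By Lemma 2.1, $M$ is harmonic.

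**Conclusion.** If $M$ is not harmonic, only case (i) remains. If $M$ is harmonic, the left side of (8) has zero Taylor series, so $\overline{\mathfrak g}$ preserves $\Theta\,dv$. This excludes (i). We are then in case (ii), the volume form is $\Theta\,dv$ by the preceding step, and all divergences are zero. ∎

### 4.3. Recentring reaches every density

A **word** is a finite composition of recentring maps that is defined near $0$. Applying a word to a density alternates two operations: moving the density by parallel transport, and rewriting it about a nearby centre.

**Corollary 4.3.** *Let $M$ be irreducible, and neither locally symmetric nor harmonic. For every $k\geq1$, each $k$-jet of an orientation-preserving local diffeomorphism fixing $0$ is the $k$-jet of a word.*

*Consequently, for any smooth positive densities $p,p'$ and any $k$, there is a word $\psi$ fixing $0$ such that $\psi^*(p\,dv)$ and $p'dv$ agree to order $k$ at $0$.*

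*Proof.* Consider families of words $\psi_t$ whose frames depend smoothly on $t$, with $\psi_0=\mathrm{id}$. Let $\mathfrak l$ be the set of germs of their initial velocities. Composition and rescaling of $t$ make $\mathfrak l$ a vector space, and it contains every $\xi_w$.

Conjugation shows that $\psi_s^*\eta\in\mathfrak l$ for $\eta\in\mathfrak l$ and small $s$. An iterated bracket of generators is a mixed derivative at $s=0$ of an expression

$$
(\psi^1_{s_1})^*\cdots(\psi^r_{s_r})^*\eta .
$$

Its $k$-jet therefore lies in the finite-dimensional space $j^k\mathfrak l$. By Theorem 4.2, $j^k\mathfrak l$ contains all $k$-jets of vector fields.

Choose families $\psi^1_t,\dots,\psi^m_t$ whose velocities give a basis of these jets. By the inverse function theorem, the jets

$$
j_0^k(\psi^1_{t_1}\circ\dots\circ\psi^m_{t_m})
$$

fill a neighbourhood of the identity jet. The $k$-jets of words fixing $0$ form a group. This group therefore contains the identity component of the jet group, which consists of all orientation-preserving jets.

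For the last statement, solving an ordinary differential equation in the first coordinate gives an orientation-preserving local diffeomorphism that fixes $0$ and pulls $p\,dv$ back to $p'dv$. Take a word with the same $(k+1)$-jet. ∎

## 5. Coherent Families

In this section we prove that a coherent family can vary only along a symmetric factor of $M$. We then ask what is gained by abandoning the exponential map.

### 5.1. Inheritance by the exponential map

**Proposition 5.1.** *Let $S$ be coherent. Then $E_S$ is $H$-invariant, and so defines a local splitting $M=M_1\times M_2$ with $TM_1=uE_S$. Moreover:*

1. *near the centre, the inherited likelihood ratios depend only on the $M_1$ coordinate;*
2. *$M_1$ is locally symmetric;*
3. *$M$ has parallel volume density.*

*Proof.* Write $E=E_S$ and $g_\theta=\nabla\ell_\theta(0)$. All the vectors $g_\theta$ have the same component $\lambda$ in $E^\perp$. By (1) and (3), the gradient of $L_{u,\theta}$ at $\pi(u)$ is $ug_\theta$. Applying (4) at $u$ gives, for $u'$ near $u$,

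$$
\operatorname{grad}L_{u,\theta}\big(\pi(u')\big)=u'g_{\Psi(u',\theta)}. \tag{10}
$$

**The splitting.** Take $u'=u\exp(tA)$ with $A\in\mathfrak h$. Then (10) gives $\exp(-tA)g_\theta\in\lambda+E$ for small $t$, so $Ag_\theta\in E$. Hence $AE\subset E$. Since $A$ is skew, we also get $A\lambda\in E\cap E^\perp=0$.

Thus $E$ and $E^\perp$ define parallel distributions, and $Y(\pi(u))=u\lambda$ defines a parallel vector field. The local de Rham theorem gives the splitting. Write $v=v_1+v_2\in E\oplus E^\perp$.

**The second factor.** By (10), the $M_2$-component of $\operatorname{grad}L_{u,\theta}$ equals $Y$ near $\pi(u)$, whatever the value of $\theta$. This proves statement 1. Integrating along the geodesic $t\mapsto e_u(tv_2)$ and using (3), we obtain

$$
\log\Theta_u(v_2)=\ell_\theta(v_2)-\ell_\theta(0)-\langle\lambda,v_2\rangle \tag{11}
$$

for small $v_2$. The right side is independent of $u$.

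**The first factor.** The recentring maps respect the splitting. Every $\xi\in\mathfrak a$ therefore has the form $\xi^1(v_1)+\xi^2(v_2)$, with $\xi^1$ tangent to $E$ and $\xi^2$ tangent to $E^\perp$. The map $\xi\mapsto\xi^1$ is a homomorphism of Lie algebras.

Choose $\theta_0,\dots,\theta_d$ so that the vectors $g_{\theta_i}-g_{\theta_0}$ form a basis of $E$. By statement 1, the functions $z_i=\ell_{\theta_i}-\ell_{\theta_0}$ depend only on $v_1$ near $0$, and they are local coordinates on $E$. Thus $\xi^1$ is determined by the functions

$$
\xi^1z_i=\xi z_i\in V_{\theta_i}+V_{\theta_0},
$$

where we used Lemma 3.4. So the fields $\xi^1$ form a finite-dimensional Lie algebra.

By (5) and Lemma 4.1, $(R_u-R_{u'})|_E=0$ for all $u,u'\in P$. This proves statement 2.

Finally, $\Theta_u(v)=\Theta_u(v_1)\Theta_u(v_2)$. The first factor is determined by $R_u|_E$, since $M_1$ is locally symmetric. The second is given by (11). This proves statement 3. ∎

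**Theorem 5.2.**

1. *$M$ carries a separating coherent family if and only if it is locally symmetric. The family can then be taken to be exponential, with $\Psi$ linear in the natural parameter.*
2. *$M$ carries some coherent family if and only if it is locally a product of a symmetric space and harmonic manifolds.*
3. *If $M$ is irreducible and not locally symmetric, then every measure inherited from a coherent family is a constant multiple of $\mathrm{vol}$ near its centre.*

*Proof.* Necessity in statements 1 and 2 follows from Proposition 5.1 and Lemma 2.1. In statement 3, Proposition 5.1 gives $E_S=0$, and the $H$-fixed vector $\lambda$ is zero. So the gradients in (10) vanish.

For sufficiency in statement 2, take the single density proportional to $\Theta$. It is always inherited as a multiple of $\mathrm{vol}$.

For sufficiency in statement 1, let $X=\mathbb R^k\times X'$ be the simply connected symmetric space locally isometric to $M$, where $X'$ has no flat factor. Let $W$ be spanned by the affine functions on $\mathbb R^k$ and the functions $\langle Y,Z\rangle$, where $Y,Z$ are Killing fields of $X'$. This space is finite-dimensional and invariant under the isometries of $X$.

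The differentials of $W$ span each cotangent space. Indeed, if $Y$ vanishes at $o\in X'$, then

$$
d\langle Y,Z\rangle_o(w)=\langle\nabla_wY,Z(o)\rangle ,
$$

and $Z(o)$ is arbitrary. A vector $w\in T_oX'$ annihilated by all these differentials is fixed by the isotropy algebra. It is therefore zero, because $X'$ has no flat factor.

Let $f_1,\dots,f_m$ be a basis of $W$ modulo constants. Let $e$ be a normal chart of $X$ at a frame with curvature $R_u$. On a small ball, put

$$
p_\theta(v)\propto\Theta(v)\exp\Big(\sum_i\theta^if_i(e(v))\Big). \tag{12}
$$

This family is separating. Read through $e$, a recentring map between nearby frames is the restriction of an isometry of $X$, depending smoothly on the frames. That isometry preserves volume and acts linearly on $W/\mathbb R$. This gives (4). ∎

**Remark 5.3.** On a compact simply connected symmetric space, (12) can be used on the whole interior of the tangent cut locus. The inherited families are then literally equal, so they share their Fisher metric and dually flat structure.

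### 5.2. Inheritance by arbitrary local diffeomorphisms

Fong and Tiño allow maps other than the exponential map. We cover these as follows. An **inheritance scheme** consists of a surjective submersion $\pi:P\to M$ with connected fibres, together with local diffeomorphisms $e_u:(\mathbb R^n,0)\to(M,\pi(u))$ depending smoothly on $u\in P$. Any retraction gives a scheme on the holonomy bundle. Definition 3.1, the algebra $\mathfrak a$ and Lemma 3.4 apply to schemes without change.

There is now no local obstruction, since one can use Gaussians in a fixed chart. A global obstruction remains.

**Theorem 5.4.** *A closed simply connected manifold admits an inheritance scheme with a separating coherent family if and only if a Lie group acts transitively on it.*

*Proof.* Suppose that such a scheme and family exist. Choose $\theta_0,\dots,\theta_n$ so that the functions $z_i=\ell_{\theta_i}-\ell_{\theta_0}$ are coordinates near $0$. By (6), $\dim\mathfrak a<\infty$. Since $\xi_w(0)=(de_u)_0^{-1}d\pi(w)$, the values of $\mathfrak a$ at $0$ fill $\mathbb R^n$.

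Fix $u_0\in P$, and apply (4) at each $(u_0,\theta_i)$. For $u$ near $u_0$, the map $\Psi(u,\cdot)$ still attains the value $\theta_i$, by the implicit function theorem. Differentiating (4) at these frames shows that

$$
\xi_wz_i\in V_{\theta_i}+V_{\theta_0}
$$

on one fixed ball, for all $w$ based near $u_0$. These fields $\xi_w$ thus span a finite-dimensional space on that ball.

Adjoin to this space representatives of a basis of $\mathfrak a$ and their brackets. Shrink the ball until every element with zero germ at $0$ vanishes on it. Then $\mathfrak a$ is realized as a Lie algebra of vector fields on the ball, and it contains all these $\xi_w$.

Along a short curve $u_t$ starting at $u_0$, the maps $\varphi_{u_t,u_0}$ form the flow of the time-dependent field $-\xi_{\dot u_t}\in\mathfrak a$. Such a flow preserves $\mathfrak a$. Hence, for $u$ near $u_0$, the algebra $(e_u)_*\mathfrak a$ consists of the germs at $\pi(u)$ of the fields in $(e_{u_0})_*\mathfrak a$.

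As the fibres of $\pi$ are connected, these algebras form a locally constant sheaf on $M$. Since $M$ is simply connected, the sheaf comes from a finite-dimensional Lie algebra of global vector fields spanning every tangent space. Since $M$ is closed, this algebra integrates to a Lie group action [Pa]. The orbits are open, so the action is transitive.

Conversely, suppose that a Lie group acts transitively. By Montgomery's theorem [Mo], so does a compact connected group $G$. Its stabilizers are connected because $M$ is simply connected. Take $P=G$ and $e_g=g\circ e_1$, for any chart $e_1$.

By the Peter–Weyl theorem, there is a finite-dimensional invariant space $W$ of smooth functions whose differentials span the cotangent space at $e_1(0)$. Construction (12), with an invariant volume form, gives a separating coherent family. ∎

## 6. Inherited Densities in an Exponential Family

In this section we treat the second part of the question. Along a geodesic, the Jacobi equation makes the volume density, up to an explicit factor, a finite sum of products. A common exponential family imposes a similar condition on its logarithm. We show that the two conditions together determine the volume density.

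Call a function or formal series in $(s,t)$ **separable** if it is a finite sum $\sum_j\alpha_j(s)\beta_j(t)$.

**Lemma 6.1.** *Let $D,D',Z\in\mathbb R[[s,t]]$ be separable, with $D'\ne0$ and $D=D'e^Z$. Then $\partial_s\partial_tZ=0$.*

*Proof.* See Appendix B. ∎

**Proposition 6.2.** *Suppose that the same density $p$ is of exponential type for $(M,P)$ and for $(M',P')$. Then $\Theta_u$ and $\Theta'_{u'}$ have the same Taylor series for all $u\in P$ and $u'\in P'$.*

*Proof.* Fix a unit vector $a$. Let $\gamma(t)=e_u(ta)$, and let $u(s)$ be the parallel frame along $\gamma$ with $u(0)=u$. Then $\gamma(t)=e_{u(s)}((t-s)a)$. By (3),

$$
K(s,t):=L_{u(s)}(\gamma(t))=\log p((t-s)a)-\log\Theta_{u(s)}((t-s)a).
$$

By hypothesis, the functions $K(s,\cdot)$ span a finite-dimensional space for small $s$ and $t$. Their coefficients in a basis are recovered by evaluation at finitely many points, so they are smooth in $s$. Thus $K$ is separable, with smooth factors.

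Let $A(s,t)$ be the $n\times n$ matrix solution of the Jacobi equation in $t$, in the parallel frame, with $A(s,s)=0$ and $\partial_tA(s,s)=\mathrm{Id}$. Each column is a combination of $2n$ fixed solutions, with coefficients smooth in $s$. Hence

$$
D(s,t):=\det A(s,t)=(t-s)^n\,\Theta_{u(s)}((t-s)a)
$$

is separable.

Define $K'$ and $D'$ in the same way from $u'$ and the same vector $a$. The density $p$ cancels in the separable function

$$
Z=K'-K=\log\Theta_{u(s)}((t-s)a)-\log\Theta'_{u'(s)}((t-s)a),
$$

and $D=D'e^Z$. By Lemma 6.1, the Taylor series of $Z$ has the form $\alpha(s)+\beta(t)$.

By (1), both $Z$ and $\partial_tZ$ vanish on the diagonal $s=t$. So $\beta$ is constant and the series is zero. Setting $s=0$ and varying $a$ proves the claim. ∎

**Theorem 6.3.**

1. *$M$ carries a density of exponential type if and only if it is locally a product of a symmetric space and harmonic manifolds.*
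2. *$M$ carries a rotation-invariant density of exponential type if and only if it is harmonic.*
3. *A truncated Gaussian, with any fixed mean and nondegenerate covariance, is of exponential type if and only if $M$ is flat.*

*Proof.* For statement 1, apply Proposition 6.2 with $(M',P')=(M,P)$, and then Lemma 2.1.

For statement 2, a rotation-invariant $p$ is also of exponential type for the bundle $P'=Ph$, for every $h\in O(n)$. So $\Theta_u(v)$ and $\Theta_{u'}(hv)$ have the same Taylor series for all $u,u'$ and $h$. These functions are analytic by Lemma 2.1, so $M$ is harmonic.

For the converses of statements 1 and 2, take $p\propto\Theta$. Each $L_u$ is then constant.

For statement 3, a Gaussian is of exponential type on a flat manifold, since the translates of $\log p$ are quadratic polynomials. Suppose that it is of exponential type on $M$. Proposition 6.2 with $M'=\mathbb R^n$ shows that every $\Theta_u$ has Taylor series $1$. By (1), $\mathrm{Ric}\equiv0$. By (2), the square of each symmetric operator $R_u(\cdot,v)v$ has trace zero. These operators therefore vanish, and $R=0$. ∎

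## 7. Examples

In this section we apply the results to the three test manifolds of [FT], and to a class on which the two notions of Section 3.1 differ.

### 7.1. Sphere and Grassmannian manifolds

These spaces are symmetric and not flat. The inherited Gaussians of Riemannian CMA-ES therefore lie in no finite-dimensional exponential family, even when the covariance is frozen.

Here the defect is due to the choice of family. On $S^n$, taking $W$ to be the linear functions in (12) gives

$$
p_\theta(v)\propto\Big(\frac{\sin|v|}{|v|}\Big)^{n-1}\exp\Big(\theta^0\cos|v|+\frac{\sin|v|}{|v|}\sum_{i=1}^n\theta^iv_i\Big).
$$

This is the von Mises–Fisher family in normal coordinates, and it is coherent and separating. On a Grassmannian, the entries of the projection matrix give the Bingham family in the same way.

### 7.2. Jacob's ladder

By (1), a surface has parallel volume density exactly when its curvature is constant. The universal cover of a non-flat surface is irreducible.

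Consider any metric of non-constant curvature on Jacob's ladder. It carries no coherent family and no density of exponential type. By Corollary 4.3, recentring one Gaussian reaches every positive density to every finite order. So no choice of finitely parametrized family repairs the defect on this surface. With a hyperbolic metric, the same surface does carry a separating coherent family.

### 7.3. Damek–Ricci spaces

The non-symmetric Damek–Ricci spaces are irreducible and harmonic [DR]. By Theorem 5.2, their coherent families contain only the locally uniform distribution, although these spaces are homogeneous.

They nevertheless carry non-uniform densities of exponential type. In the standard coordinates $(X,Z,a)$, the group law and distance formula of [ADY] give

$$
\cosh^2\frac d2=\frac{\big(a+a'+\frac14|X'-X|^2\big)^2+\big|Z'-Z-\frac12[X,X']\big|^2}{4aa'} .
$$

The right side is a finite sum of products of a function of one point and a function of the other. Hence $p(v)\propto\Theta(v)e^{-c\cosh|v|}$ is of exponential type for every $c$.

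## 8. Conclusion

We summarize the answers.

1. **A single statistical manifold.** A separating family can be independent of the search centre exactly on locally symmetric spaces. With arbitrary inheritance maps, a closed simply connected manifold must still be a homogeneous space.
2. **A single exponential family.** Some density has all its nearby transported copies in one exponential family exactly on local products of symmetric and harmonic spaces. Gaussians require flatness.
3. **The size of the obstruction.** On an irreducible manifold that is neither locally symmetric nor harmonic, recentring reaches every density to every finite order.

These results concern exact identities between densities that are smooth and positive at the centre. We have not determined how many parameters are needed for coherence up to a prescribed error.

## Appendix A. Proof of Lemma 2.1

Suppose that $M$ has parallel volume density. By (1), the Ricci tensor is parallel. Its eigenspaces split $M$ locally into Einstein factors, and the factors of dimension at most two have constant curvature. Einstein metrics in dimension at least three are analytic in normal coordinates [DK].

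Hence the metric is analytic. The functions $\Theta_u$ are analytic on balls of locally uniform radius and have the same Taylor series, so they agree there.

Now take the local de Rham decomposition into a flat factor and irreducible factors. The volume density of a product is the product of the volume densities. Each factor therefore has parallel volume density.

By the Berger–Simons theorem [Si], an irreducible factor that is not locally symmetric has holonomy transitive on the unit sphere. On such a factor,

$$
\Theta_u(hv)=\Theta_{uh}(v)=\Theta_u(v)
$$

for every $h$ in the holonomy group. So $\Theta_u$ is radial, and the factor is harmonic. If $M$ is irreducible, this argument applies to $M$ itself.

Conversely, on a product of symmetric and harmonic factors, parallel transport leaves the germ of $\Theta_u$ unchanged. Any curve in $M$ is covered by finitely many such product neighbourhoods, so $M$ has parallel volume density. ∎

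## Appendix B. Proof of Lemma 6.1

We use Ax's theorem [Ax, Theorem 3] for a single derivation.

> Let $F$ be a field of characteristic zero with a derivation $\delta$ and field of constants $k$. Let $y_i\in F$ and $z_i\in F^\times$ satisfy $\delta z_i=z_i\,\delta y_i$ for $1\le i\le N$. If the $y_i$ are linearly independent over $\mathbb Q$ modulo $k$, then $k(y_1,z_1,\dots,y_N,z_N)$ has transcendence degree at least $N+1$ over $k$.

Suppose that $\partial_s\partial_tZ\neq0$. Let $\beta_1(t),\dots,\beta_N(t)$ list all the series in $t$ that occur in chosen separable expressions of $D$, $D'$ and $Z$. Let $k$ be the fraction field of $\mathbb R[[s_1,\dots,s_N]]$, and take $F=k((t))$ with $\delta=d/dt$. Put

$$
y_i=Z(s_i,t),\qquad z_i=\frac{D(s_i,t)}{D'(s_i,t)}=e^{y_i}.
$$

Then $\delta z_i=z_i\,\delta y_i$.

If $\sum_im_iy_i\in k$ with $m_i\in\mathbb Q$, then applying $\partial_t$ and $\partial_{s_i}$ gives $m_i(\partial_s\partial_tZ)(s_i,t)=0$. So every $m_i$ is zero. By Ax's theorem, the $y_i$ and $z_i$ generate a field of transcendence degree at least $N+1$ over $k$.

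But they all lie in $k(\beta_1,\dots,\beta_N)$, whose transcendence degree over $k$ is at most $N$. This contradiction proves the lemma. ∎
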